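# Short Proofs of the Regret Bounds for Locally Private Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When users privatize their trajectories before reporting them, a reinforcement learning agent pays for privacy with a multiplicative increase in regret. Garcelon, Perchet, Pike-Burke and Pirotta established this through a lower bound of order $H\sqrt{SAK}/\min\{e^\varepsilon-1,1\}$. We give an elementary proof of that theorem. It multiplies the likelihood ratios of two oppositely biased environments and applies the arithmetic–geometric mean inequality once. It needs no Kullback–Leibler divergence, chain rule, Pinsker inequality or contraction theorem for private channels. We also give a short proof of the companion upper bound, which saves a factor $H$ in each privacy term.

## 1 Introduction

A personalized service learns from what happens to its users, and those records are often sensitive. Under local differential privacy (LDP) [2], each user randomizes their record before the service sees it. Garcelon et al. [1] brought this requirement to episodic reinforcement learning (RL) and showed that, for small $\varepsilon$, the regret after $K$ episodes scales as $\sqrt K/\varepsilon$. Their lower bound [1, Thm. 2] applies to every learner. Their upper bound [1, Thm. 5] concerns an optimistic algorithm, LDP-OBI.

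Their proof of the lower bound tracks two Kullback–Leibler (KL) divergences, one for the raw history and one for the private history. It expands them by the chain rule, first over episodes and then over steps. It then applies the contraction theorem of [2] and Pinsker's inequality. We show that one pointwise inequality between likelihood ratios replaces all of these steps.

**Contributions.** **1)** We prove the lower bound directly from the definition of LDP. The proof gives an explicit constant, covers every $K$, and does not assume that the states fill a perfect tree. This is our main contribution. **2)** We prove the upper bound with the Azuma–Hoeffding inequality as the only cited tool. The argument follows the usual optimistic scheme, but has a single sum of bonuses to estimate. **3)** We show that the upper bound requires a counting convention that [1] uses in its proof but not in its definitions.

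**Related Work.** The lower-bound proofs we know for this problem follow the KL method of Auer et al. [3]. Basu et al. [4] apply it to locally private bandits. Richard [5] improves the bound of [1] by a factor $\sqrt S$ for small $\varepsilon$, using varying initial states, the chain rule and two contraction theorems from [6]. Yang [7] gains a further factor $H$ for two actions and large $S$ and $K$, using the chain rule and Pinsker's inequality. We do not recover these sharper rates. For non-private bandits, Slivkins [8] simplifies the KL method by restricting the chain rule to product measures.

Several of our ingredients are known. A tree leading to two absorbing states is the standard hard instance [1, 9, 10]. Domingues et al. [10] handle uneven depths by padding the tree, whereas we pay reward $1/2$ inside it. The geometric mean of two likelihoods underlies Le Cam's Hellinger method [11], and factors $1+x$ and $1-x$ are paired in the change of measure of Mannor and Tsitsiklis [12]. The constant $\tanh(\varepsilon/2)$ reflects the extremal role of randomized response [13]. The optimistic analysis goes back to [14, 15], and private versions appear in [1, 5, 16, 17]. Our union bound over sets of states is the argument of [18].

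## 2 Preliminaries

We work with a time-homogeneous Markov decision process (MDP) with $S$ states, $A$ actions, horizon $H$ and transition kernel $p$. Rewards lie in $[0,1]$ and have means $r(s,a)$. A policy $\pi=(\pi_1,\dots,\pi_H)$ assigns an action to each step and state. Let $V_h^\pi(s)$ be its expected reward from step $h$ onward, starting in $s$, and let $V_h^\star=\max_\pi V_h^\pi$.

**The interaction protocol.** In episode $k$, the learner chooses a policy $\pi_k$ using earlier reports and its own randomness. A new user runs it and obtains a trajectory $X_k=(s_{k,h},a_{k,h},r_{k,h},s_{k,h+1})_{h\le H}$. The learner receives only a randomized report $Y_k=\mathcal M(X_k)$. We write $T=KH$ and define the regret by

$$\Delta(K)=\sum_{k=1}^K\big(V_1^\star(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big).$$

### 2.1 Local Differential Privacy in RL

**Definition 1.** The mechanism $\mathcal M$ is $(\varepsilon,\delta_0)$-LDP if, for all trajectories $x,x'$ and measurable sets $O$,

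$$\mathbb P(\mathcal M(x)\in O)\le e^\varepsilon\,\mathbb P(\mathcal M(x')\in O)+\delta_0 .$$

When $\delta_0=0$, it is called $\varepsilon$-LDP.

## 3 Lower Bound

**Theorem 2 (Lower Bound).** *Let $S\ge3$, $A\ge2$, $H\ge2\log_A(S-2)+2$, $K\ge1$ and $\varepsilon>0$. Put $\tau=(e^\varepsilon-1)/(e^\varepsilon+1)$. For every learner and every $\varepsilon$-LDP mechanism, some MDP with $S$ states, $A$ actions and a fixed initial state satisfies*

$$\mathbb E\,\Delta(K)\ \ge\ \frac H{60}\,\min\Big\{K,\ \frac{\sqrt{SAK}}{\tau}\Big\}.$$

Since $\tau\le\min\{e^\varepsilon-1,1\}$, this gives the bound of [1, Thm. 2],

$$\mathbb E\,\Delta(K)=\Omega\Big(\frac{H\sqrt{SAK}}{\min\{e^\varepsilon-1,1\}}\Big),$$

whenever $K=\Omega(SA/\min\{e^\varepsilon-1,1\}^2)$. The proof in [1] assumes this range of $K$ as well. The restriction is necessary because $\Delta(K)\le HK$.

The proof is in App. A. We bias one rarely used transition by $+\gamma$ or by $-\gamma$. Each use multiplies the two likelihood ratios by $1+\gamma f$ and $1-\gamma f$, where privacy forces $|f|\le\tau$. Their product therefore shrinks by a fraction of at most $\gamma^2\tau^2$ per use. Because the second ratio has mean one, the first cannot often be small. Hence the learner still misses the transition much of the time when it is the best one.

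## 4 Exploration with Local Differential Privacy

This section recalls the algorithm of [1] and states its guarantee.

### 4.1 Privacy-Preserving Mechanism

Over the episodes before $k$, let $N_k(s,a)$ be the number of visits to $(s,a)$. Let $R_k(s,a)$ be the total reward of these visits, and $N_k(s,a,s')$ the number of them that lead to $s'$. Each report contains noisy versions of one episode's contributions to these totals. Summing the reports gives $\widetilde N^r_k(s,a)$, $\widetilde R_k(s,a)$ and $\widetilde N^p_k(s,a,s')$. Put $\widetilde N^p_k(s,a)=\sum_{s'}\widetilde N^p_k(s,a,s')$.

We count all $H$ transitions of an episode, so that $N_k(s,a)=\sum_{s'}N_k(s,a,s')$. The regret proof in [1] uses this identity, although the definitions there omit the last transition. App. D shows that the omission can cause linear regret, and also treats mechanisms that retain it.

**Assumption 3.** The mechanism is $(\varepsilon,\delta_0)$-LDP. There are positive numbers $c_{k,1}(\eta),\dots,c_{k,4}(\eta)$, nondecreasing in $k$ and nonincreasing in $\eta$, with the following property. For each $k$ and $\eta>0$, with probability at least $1-\eta$, for all $s,a,s'$,

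$$
\begin{aligned}
|\widetilde R_k(s,a)-R_k(s,a)|&\le c_{k,1}(\eta), & |\widetilde N^r_k(s,a)-N_k(s,a)|&\le c_{k,2}(\eta),\\
|\widetilde N^p_k(s,a)-N_k(s,a)|&\le c_{k,3}(\eta), & |\widetilde N^p_k(s,a,s')-N_k(s,a,s')|&\le c_{k,4}(\eta).
\end{aligned}
$$

### 4.2 The LDP-OBI Algorithm

Fix $\alpha>1$ and $\delta\in(0,1)$, and abbreviate

$$c_{k,i}=c_{k,i}\Big(\frac{3\delta}{2\pi^2k^2}\Big),\qquad \ell_k=\ln\frac{4\pi^2SAHk^3}{3\delta}.$$

Suppressing the argument $(s,a)$, define

$$
\begin{aligned}
D^r_k&=\widetilde N^r_k+\alpha c_{k,2}, & \widetilde r_k&=\frac{\widetilde R_k}{D^r_k}, & \beta^r_k&=\sqrt{\frac{2\ell_k}{D^r_k}}+\frac{c_{k,1}+(\alpha+1)c_{k,2}}{D^r_k},\\
D^p_k&=\widetilde N^p_k+\alpha c_{k,3}, & \widetilde p_k(s')&=\frac{\widetilde N^p_k(s')}{D^p_k}, & \beta^p_k&=\sqrt{\frac{14S\ell_k}{D^p_k}}+\frac{Sc_{k,4}+(\alpha+1)c_{k,3}}{D^p_k}.
\end{aligned}
$$

The bonus is $b_{h,k}=\beta^r_k+(H-h+1)\beta^p_k$. Starting from $V_{H+1,k}=0$, LDP-OBI computes

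$$Q_{h,k}=\widetilde r_k+b_{h,k}+\widetilde p_k^{\mathsf T}V_{h+1,k},\qquad V_{h,k}(s)=\min\{H-h+1,\ \max_aQ_{h,k}(s,a)\},$$

and takes $\pi_k$ greedy with respect to $Q_{h,k}$. If a denominator is not positive, set $V_{h,k}=0$ and use any policy.

**Proposition 4.** *Under Assumption 3, with probability at least $1-\delta/2$, for all $k,s,a$,*

$$D^r_k>N_k,\qquad D^p_k>N_k,\qquad |\widetilde r_k-r|\le\beta^r_k,\qquad \|\widetilde p_k-p\|_1\le\beta^p_k .$$

These are the confidence bounds of [1]. We derive them in App. B.

### 4.3 Regret Guarantees

**Theorem 5.** *Let Assumption 3 hold, and put*

$$C=c_{K,1}+(\alpha+1)c_{K,2}+(\alpha+1)Hc_{K,3}+HSc_{K,4}.$$

*Then LDP-OBI with $\mathcal M$ is $(\varepsilon,\delta_0)$-LDP and, with probability at least $1-\delta$,*

$$\Delta(K)\le 26\,HS\sqrt{AT\ell_K}+2SA\,C\ln(eT).$$

The proof is in App. C. For comparison, with $\alpha$ treated as a constant, [1, Thm. 5] gives

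$$\widetilde O\big(HS\sqrt{AT}+SAH(c_{K,1}+c_{K,2})+SAH^2c_{K,3}+S^2AH^2c_{K,4}\big).$$

Each privacy term in Theorem 5 is smaller by a factor $H$. The saving comes from the standard device of capping the error of each step at $H$ before summing.

## 5 Conclusion

The multiplicative cost of local privacy in RL follows from a bound on one density and the identity $(1+x)(1-x)=1-x^2$. It would be interesting to know whether the same pairing of environments also yields the sharper rates of [5, 7].

# Appendix

## A Regret Lower Bound (Proof of Thm. 2)

**The instances.** The states are $0,1,\dots,S-3$ and two absorbing states $+$ and $-$, which pay $1$ and $0$ per step. The actions are $1,\dots,A$, and every episode starts at $0$.

In a numbered state $s$, every action pays $1/2$. Action $a$ leads to $As+a$ if $As+a\le S-3$. Otherwise we call $(s,a)$ an *exit*. In the MDP $M_0$, every exit leads to $+$ or $-$ with equal probability. For an exit $i$ and $t\in[-1,1]$, the MDP $M_{i,t}$ differs from $M_0$ only in that $i$ leads to $\pm$ with probability $(1\pm t)/2$.

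Each of $1,\dots,S-3$ equals $As+a$ for exactly one pair $(s,a)$. So the numbered states form a tree, and the number of exits is

$$L=(S-2)A-(S-3)=\frac{SA}3+(S-3)\Big(\frac{2A}3-1\Big)\ \ge\ \frac{SA}{3}\ \ge\ 2 .$$

Each exit is reached at a unique step $h$, and $h\le2H/3$. For $h=1$ this holds because $H\ge2$. For $h\ge2$, the state $s$ of the exit satisfies $A^{h-2}\le s<S-2$. The hypothesis on $H$ then gives $H>2h-2$, so $H\ge2h-1\ge3h/2$.

Every policy takes exactly one exit. In $M_{i,t}$ its value is $H/2+t(H-h)/2$ if it takes exit $i$, at step $h$, and $H/2$ otherwise. Fix an exit $i$ whose number of uses $N$ over the $K$ episodes has the smallest expectation under $M_0$. Then

$$\mathbb E_0N\le\frac KL,\qquad\text{and}\qquad \Delta(K)\ge\frac{tH}{6}(K-N)\quad\text{in }M_{i,t}\text{ for }t\ge0. \tag{1}$$

**Likelihood ratios.** A policy $\pi$ can produce only two trajectories, one ending in $+$ and one in $-$. Let $\mu_\pi^+$ and $\mu_\pi^-$ be the laws of their reports, and let $\nu_\pi=(\mu_\pi^++\mu_\pi^-)/2$. The densities of $\mu^\pm_\pi$ with respect to $\nu_\pi$ sum to $2$, so we can write them as $1\pm f_\pi$. By LDP, each is at most $e^\varepsilon$ times the other almost everywhere. Equivalently,

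$$|f_\pi|\le\tau. \tag{2}$$

Under $M_0$, the report for $\pi$ has law $\nu_\pi$. Under $M_{i,t}$ the same is true unless $\pi$ takes exit $i$, in which case the law is

$$\tfrac{1+t}2\,\mu^+_\pi+\tfrac{1-t}2\,\mu^-_\pi=(1+tf_\pi)\,\nu_\pi .$$

The learner's rule for choosing policies does not depend on the MDP. Hence the law of the record $(\pi_1,Y_1,\dots,\pi_K,Y_K)$ under $M_{i,t}$ has density

$$\Lambda_t=\prod_{k:\ \pi_k\text{ takes exit }i}\big(1+tf_{\pi_k}(Y_k)\big)$$

with respect to its law under $M_0$. In particular, $\mathbb E_0\Lambda_t=1$.

**Finishing the proof.** Take $\gamma=\min\{1,\ \tau^{-1}\sqrt{L/(2K)}\}$. By (2), Bernoulli's inequality and $L\ge2$,

$$\Lambda_\gamma\Lambda_{-\gamma}\ge(1-\gamma^2\tau^2)^N\ge1-\frac{LN}{2K},\qquad 1-\frac NK\ge1-\frac{LN}{2K}.$$

Both left-hand sides are nonnegative, so their geometric mean obeys the same lower bound. Since $x+y/4\ge\sqrt{xy}$ for $x,y\ge0$,

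$$\Big(1-\frac NK\Big)\Lambda_\gamma+\frac14\Lambda_{-\gamma}\ \ge\ \sqrt{\Big(1-\frac NK\Big)\Lambda_\gamma\Lambda_{-\gamma}}\ \ge\ 1-\frac{LN}{2K}.$$

Taking expectations under $M_0$ and using (1) gives $\mathbb E_{i,\gamma}[1-N/K]+\frac14\ge\frac12$. Thus $\mathbb E_{i,\gamma}[K-N]\ge K/4$. By (1) and $L\ge SA/3$,

$$\mathbb E_{i,\gamma}\Delta(K)\ \ge\ \frac{\gamma HK}{24}\ \ge\ \frac H{24}\min\Big\{K,\frac{\sqrt{SAK/6}}{\tau}\Big\}\ \ge\ \frac H{60}\min\Big\{K,\frac{\sqrt{SAK}}\tau\Big\}.\qquad\blacksquare$$

*Remark.* The proof also covers stochastic and history-dependent policies: regard the user's random seed for choosing actions as part of $\pi_k$ in the record. It covers $\varepsilon$-LDP mechanisms chosen from earlier reports too, since $\nu_\pi$ and $f_\pi$ may depend on the past without affecting any step.

## B Concentration under Local Differential Privacy (Proof of Prop. 4)

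We use the Azuma–Hoeffding inequality [19, 20] in the following form. If $\xi_1,\dots,\xi_n\in[0,1]$ are adapted to a filtration $(\mathcal F_j)$ and $x>0$, then $\sum_j(\xi_j-\mathbb E[\xi_j\mid\mathcal F_{j-1}])$ exceeds $\sqrt{nx}$ with probability at most $e^{-2x}$. The same holds for its negative.

**Good event.** For each $(s,a)$, draw in advance the i.i.d. outcomes of its successive visits, and consider the first $n$ of them. Their total reward differs from $nr$ by more than $\sqrt{2n\ell_k}$ with probability at most $2e^{-4\ell_k}$.

The $\ell_1$ distance between their vector of next-state counts and $np$ is twice the largest excess of the count in a set $B$ over $np(B)$. A union bound over $B$ shows that this distance exceeds $\sqrt{14Sn\ell_k}$ with probability at most $2^Se^{-7S\ell_k}$.

As $\ell_k\ge2$, these two probabilities sum to at most $e^{-\ell_k}$. Summing over $k$, $s$, $a$ and $1\le n\le kH$ gives $\sum_kSAHk\,e^{-\ell_k}=\delta/8$. The bounds of Assumption 3 fail for some $k$ with probability at most $\sum_k3\delta/(2\pi^2k^2)=\delta/4$. Outside these events, which have total probability less than $\delta/2$, we argue as follows.

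**Estimation error.** We have $0<D^r_k-N_k\le(\alpha+1)c_{k,2}$ and $0<D^p_k-N_k\le(\alpha+1)c_{k,3}$. Moreover,

$$
\begin{aligned}
D^r_k(\widetilde r_k-r)&=(\widetilde R_k-R_k)+(R_k-N_kr)-(D^r_k-N_k)\,r,\\
D^p_k(\widetilde p_k-p)&=\big(\widetilde N^p_k(\cdot)-N_k(\cdot)\big)+\big(N_k(\cdot)-N_kp\big)-(D^p_k-N_k)\,p .
\end{aligned}
$$

The terms in the first line have absolute values at most $c_{k,1}$, $\sqrt{2D^r_k\ell_k}$ and $(\alpha+1)c_{k,2}$. Those in the second have $\ell_1$ norms at most $Sc_{k,4}$, $\sqrt{14SD^p_k\ell_k}$ and $(\alpha+1)c_{k,3}$. Dividing by $D^r_k$ and $D^p_k$ proves the proposition. $\blacksquare$

## C Regret Upper Bound (Proof of Thm. 5)

The privacy claim holds because the algorithm sees each trajectory only through $\mathcal M$. For the regret, work on the event of Proposition 4. Define a nonincreasing function on the integers by

$$\varphi(n)=\min\Big\{H,\ 12H\sqrt{\frac{S\ell_K}{n}}+\frac{2C}n\Big\}\quad(n\ge1),\qquad \varphi(n)=H\quad(n\le0).$$

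Since $D^r_k,D^p_k>N_k$, $c_{k,i}\le c_{K,i}$ and $\sqrt2+\sqrt{14}<6$, we have $\min\{H,2b_{h,k}\}\le\varphi(N_k)$ for $k\le K$.

**Optimism.** Suppose that $V^\star_{h+1}\le V_{h+1,k}\le H-h$, as is true for $h=H$. Proposition 4 gives

$$0\le Q_{h,k}-r-p^{\mathsf T}V_{h+1,k}\le2b_{h,k}. \tag{3}$$

The left inequality and the Bellman equation imply $V^\star_h\le V_{h,k}\le H-h+1$. By backward induction, these bounds and (3) hold for every $h$.

**Regret decomposition.** Let $g_{h,k}$ be $V_{h,k}-V^{\pi_k}_h$ clipped to $[0,H]$. On our event the clipping has no effect. For the action $a$ that $\pi_k$ chooses in state $s$ at step $h$, (3) gives $g_{h,k}(s)-p(\cdot|s,a)^{\mathsf T}g_{h+1,k}\le2b_{h,k}(s,a)$. The left side is also at most $H$, hence at most $\varphi(N_k(s,a))$. Summing along the trajectories,

$$\Delta(K)\le\sum_kg_{1,k}(s_{k,1})\le\sum_{k,h}\varphi\big(N_k(s_{k,h},a_{k,h})\big)+\sum_{k,h}\Big(p(\cdot|s_{k,h},a_{k,h})^{\mathsf T}g_{h+1,k}-g_{h+1,k}(s_{k,h+1})\Big).$$

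Each $g_{h,k}$ is determined before episode $k$ and always lies in $[0,H]$. By Azuma–Hoeffding, the last sum is at most $H\sqrt{T\ell_K}$, except with probability $e^{-2\ell_K}\le\delta/2$.

**Finishing the proof.** If the $j$-th visit to $(s,a)$ occurs in episode $k$, then $N_k(s,a)\ge j-H$. A pair visited $n$ times in total therefore contributes at most

$$\sum_{j=1}^n\varphi(j-H)\le H^2+24H\sqrt{S\ell_Kn}+2C\ln(eT)$$

to the sum of the $\varphi$ terms. The visit totals add up to $T$, so their square roots add up to at most $\sqrt{SAT}$. With probability at least $1-\delta$, we obtain

$$\Delta(K)\le SAH^2+25HS\sqrt{AT\ell_K}+2SAC\ln(eT).$$

Finally, $\Delta(K)\le T$, so the first term may be replaced by $\min\{T,SAH^2\}\le H\sqrt{SAT}$. $\blacksquare$

## D The Last Transition of an Episode

Suppose that the transition counters omit step $H$, as in the definitions of [1]. Write $N^p_k(s,a)\le N_k(s,a)$ for the resulting totals. Proposition 4 and its proof remain valid with $N^p_k$ in place of $N_k$ for transitions, and so does (3).

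**With the bonus unchanged, regret can be linear.** Take $H=2$, an initial state $0$, and absorbing states $+$ and $-$ paying $1$ and $0$. At state $0$, action 1 pays $1/2$ and leads to $-$. Action 2 pays $0$ and leads to $+$, so it is better by $1/2$.

Work on the good event. No transition from $-$ is ever counted, so $D^p_k\le(\alpha+1)c_{k,3}$ and $\beta^p_k\ge1$ at that state. It follows that $V_{2,k}(-)=1$ for every $k$. By (3),

$$Q_{1,k}(0,1)\ge\tfrac32,\qquad Q_{1,k}(0,2)\le1+2b_{1,k}(0,2).$$

The two counters agree at state $0$, so action 2 is chosen only when $\varphi(N_k(0,2))\ge1/2$. This happens $O(\ell_K+C)$ times. Any mechanism with $C=o(K)$, such as the Laplace mechanism of [1], then gives $\Delta(K)=K/2-o(K)$.

**An alternative repair.** One can keep these counters and instead drop $\beta^p_k$ from the bonus at step $H$. Inequality (3) still holds because $V_{H+1,k}=0$. The error of a step is now at most $\varphi(N^p_k)$ for $h<H$, and at most $\varphi(N_k)$ for $h=H$. Applying the counting argument of App. C to these two groups of steps separately proves Theorem 5 with its right-hand side doubled.
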